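\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rot}[1]{\mathrm{e}^{\mathrm{i}#1}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}

\title{Convexifying Adversarial Wildfires with Bounded Error in Outage Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an adversarial wildfire model, the wind is chosen in each period to steer a fire toward power grid elements. This choice is nonconvex, so the model is solved through convex relaxations, whose error in outage time has not been bounded. We ask whether a convexified fire can be reproduced by a real one. We consider Rothermel spread on a uniform landscape, with wind that may blow in any direction. If the wind is convexified jointly over all elements, we show that a single real wind sequence reproduces every outage after a delay bounded by an absolute constant, whatever the number of elements and the horizon $T$. For the minimum time-to-outage, five periods suffice. The main tool is a new rounding theorem for sequences of probability measures on an interval. We also show that the best convex relaxation that couples the elements through $m$ variables per period has worst-case relative error $\Theta(m^{-2})$, and we give a conic formulation that attains this rate. Finally, the routes of a convexified fire can be followed to within distance $O(\log T)$, and this order is optimal.
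\end{abstract}

\section{Introduction}

A wildfire can remove several transmission lines from service within hours, and grid operators need to know which combinations of outages can occur, and how soon. \citet{brun2026} address this need with an optimization model in which an adversary selects the ignition point and the hourly wind. The model tracks one fire point for each threatened element. In every period, each point moves within a spread set derived from the model of \citet{rothermel1972}, and all of these sets are oriented by the same wind.

The common wind makes a multi-element contingency harder to cause than its individual outages, since a wind that favors one element may stall the fire on its way to another. It also makes the model nonconvex. Brun et al.\ therefore replace the spread constraints with convex relaxations. The resulting outage times are valid lower bounds, and are used to screen contingencies. However, a relaxed solution need not describe a fire that any wind can produce, so the screening may retain contingencies long before they are possible.

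In this work, we determine how much time convexification gives away. A convexified wind can blow in several directions at once, and so gains an advantage in every period. We show that this advantage accumulates linearly under the existing relaxations, and under any others that couple the elements through a fixed number of variables. In contrast, it does not accumulate at all if each period is convexified jointly over the elements.

\subsection{Literature Review}

The standard bound on the effect of convexifying a sum is the Shapley--Folkman lemma \citep{starr1969,aubin1976}. Outage sequences require control of all partial sums, which is provided by the rounding argument of \citet{barany1981}. For $k$ elements, these results are applied in dimension $2k$, and their error grows polynomially in $k$. The same is true of the recent optimal bound for Euclidean partial sums \citep{openai2026}. The dependence on dimension can be traded for a factor $\sqrt{\log T}$ by the theorems of \citet{banaszczyk2012} and \citet{kulkarni2024}. We show in Section~\ref{sec:forecast} that this approach gives error $O(\sqrt{\log k})$, the best bound we can derive from earlier work. \citet{beck2017} balances infinitely many coordinates independently of the horizon, with error $j^{4+o(1)}$ in coordinate $j$. This is too large for spread sets, whose Fourier coefficients decay only like $j^{-2}$.

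In mixed-integer optimal control, a relaxed control with finitely many modes can be rounded with an error that is independent of the horizon \citep{tijdeman1980,sager2012}. The resulting bound on the state grows with the number of modes, whereas the wind has a continuum of directions. For general Lipschitz differential inclusions, \citet{grammel2003} bounds the corresponding error by the square root of the step size.

Our problem is also one of irregularity of distribution. Even if the target distribution is uniform in every period, the cumulative error of a point sequence must reach order $\log T$ on intervals \citep{schmidt1972} and order $\sqrt{\log T}$ on Lipschitz functions \citep{halasz1981,graham2020}. We show that the error can be kept bounded on functions whose derivative has bounded variation, for targets that change arbitrarily over time. Our proof borrows binary-digit rounding from \citet{lovasz1986}, and pairs consecutive fractional entries as in matrix rounding \citep{doerr2006}. The new steps are to exchange probability mass between periods, one spatial scale at a time, and to orient the exchanges so that their first moments cancel across locations.

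\subsection{Contributions}

Our main results concern the high flexibility setting of \citet{brun2026}, in which the wind direction is unrestricted, on a uniform landscape. They are the following:
\begin{enumerate}
\item We prove that every outage sequence of the jointly convexified model is caused by a real fire after a delay bounded by an absolute constant (Theorem~\ref{thm:main}). For the minimum time-to-outage, the delay is at most five periods (Proposition~\ref{prop:five});
\item We round any sequence of probability measures on an interval to a sequence of points, with bounded cumulative error on all test functions whose derivative has bounded variation (Theorem~\ref{thm:round});
\item We show that the optimal relative error of a convex relaxation with $m$ shared variables per period is $\Theta(m^{-2})$. Hence $\Theta(\sqrt T)$ shared variables are necessary and sufficient for bounded delay (Theorem~\ref{thm:shared}); and
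\item We show that the optimal error in following entire fire routes is $\Theta(\log T)$ (Theorems~\ref{thm:routeUpper} and~\ref{thm:routeLower}). The upper bound extends to landscapes with a Lipschitz rate of spread.
\end{enumerate}

Section~\ref{sec:model} defines the model and states the main theorem, which is proved in Section~\ref{sec:round}. Section~\ref{sec:conic} studies explicit relaxations, and Section~\ref{sec:routes} studies routes. Section~\ref{sec:forecast} treats winds that must stay close to a forecast, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Let $[T]:=\{1,\dots,T\}$ and $(a)_+:=\max\{a,0\}$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\rot{\theta}A$ is the rotation of $A$ by $\theta$, and we write $|\cdot|$ for the Euclidean norm. The point mass at $u$ is $\delta_u$, the total variation of a function $f$ is $\Var f$, and $*$ is convolution on the circle. A compact convex set $A\subset\mathbb R^2$ has support function $h_A(p):=\max_{d\in A}\ip{p}{d}$ and perimeter $\per A$. We use three standard facts \citep{schneider2014}. The Hausdorff distance $d_{\mathrm H}(A,A')$ equals $\max_{|p|=1}|h_A(p)-h_{A'}(p)|$. The function $f(\varphi)=h_A(\rot{\varphi})$ has integral $\per A$ over the circle. Last, $f''+f$ is a nonnegative measure.

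\section{A Convexified Model for Adversarial Wildfires}
\label{sec:model}

Let $\mathcal E$ be a finite set of elements, with geometries $\mathcal L_e\subset\mathbb R^2$. All fire points start at an ignition point $x_0$, which may be fixed or free. In period $t\in[T]$, the adversary chooses a wind $w_t$ and moves the point for element $e$ by some $d_{et}\in\mathcal S(w_t)$. Element $e$ may be outaged once its point reaches $\mathcal L_e$. The spread set of \citet{brun2026} is
\[
\mathcal S(w):=\{0\}\cup\Big\{d\neq0:\ \ip{d}{w}\ge0,\ \ |d|\le V\Big(1+C\big(\ip{d}{w}/|d|\big)^B\Big)\Big\},
\]
where $V,C>0$. We take $B\in(0,1]$, which includes their calibration $B=0.9093$. The set $\mathcal S(w)$ is then convex and power cone representable \citep[Prop.~1]{brun2026}. Unless stated otherwise, we work under the following assumption.

\begin{assumption}
\label{assump}
The base rate of spread $V$ does not depend on location, and the admissible winds in every period are those with $0<|w|\le\varepsilon$.
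\end{assumption}

\subsection{Geometry of the Spread Set}

Increasing the wind speed enlarges $\mathcal S(w)$, so we may take $w_t=\varepsilon\rot{\theta_t}$. The spread set is then $\rot{\theta_t}K$, where
\[
K:=\{\rho\rot{\psi}:\ |\psi|\le\pi/2,\ 0\le\rho\le r(\psi)\},\qquad r(\psi):=V(1+C\varepsilon^B\cos^B\psi).
\]
Let $\Rb:=r(0)$ be the largest distance traveled in one period, and let $h(\varphi):=h_K(\rot{\varphi})$.

\begin{lemma}
\label{lem:h}
The function $h$ has the following properties:
\begin{enumerate}[label=\alph*.]
\item $0\le h\le\Rb$, $|h'|\le\Rb$, and $\Var h'\le4\pi\Rb$ on the circle; and
\item $h'$ is absolutely continuous and $B$-H\"older on $(-\pi,\pi)$, and it jumps from $-V$ to $V$ at $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two bounds hold because $K$ contains the origin and lies in the disc of radius $\Rb$. As $h''=(h''+h)-h$ is a difference of two nonnegative measures of mass $\per K\le2\pi\Rb$, the third follows.

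For $|\psi|<\pi/2$, the outer normal of $K$ at $r(\psi)\rot{\psi}$ has angle $\psi-\arctan(r'/r)$. Since $r''\le0$, the derivative of this angle is $1+(r'^2-rr'')/(r^2+r'^2)\ge1$. Therefore, the support point in direction $\varphi\in(-\pi,\pi)$ is $z(\varphi)=r(\psi(\varphi))\rot{\psi(\varphi)}$ for a nondecreasing, $1$-Lipschitz function $\psi(\cdot)$ with limits $\pm\pi/2$ at $\pm\pi$. The function $r$ is absolutely continuous and $B$-H\"older. The same then holds for $z$ and for $h'(\varphi)=\ip{z(\varphi)}{\mathrm i\rot{\varphi}}$. Finally, $z(\varphi)\to\pm\mathrm iV$ as $\varphi\to\pm\pi$, which gives the jump.
\end{proof}

Our rounding bounds use only part (a), which holds for every convex spread set that contains the origin. Part (b) is used for the lower bounds.

\subsection{The Joint Hull}

The displacements $(d_e)_{e\in\mathcal E}$ that are feasible in one period form the nonconvex set $\mathcal D:=\bigcup_\theta(\rot{\theta}K)^{\mathcal E}$. We call $\conv\mathcal D$ the \emph{joint hull}. To describe it, associate with each finite nonnegative measure $\nu$ on the circle the convex set $K(\nu)$ whose support function is $h*\nu$. Then $K(\delta_\theta)=\rot{\theta}K$ and $K(\nu+\nu')=K(\nu)+K(\nu')$. The set $K(\nu)$ increases with $\nu$, and its perimeter is $\per K$ times the mass of $\nu$.

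\begin{proposition}
\label{prop:hull}
A vector $(d_e)_{e\in\mathcal E}$ lies in $\conv\mathcal D$ if and only if there is a probability measure $\nu$ with $d_e\in K(\nu)$ for all $e\in\mathcal E$.
\end{proposition}

\begin{proof}
The weights and wind directions in a convex combination of points of $\mathcal D$ define a suitable $\nu$. Conversely, given $\nu$, any vectors $p_e$ satisfy
\[
\sum_e\ip{p_e}{d_e}\le\int\sum_eh_{\rot{\theta}K}(p_e)\dd\nu(\theta)\le\max_\theta\sum_eh_{\rot{\theta}K}(p_e).
\]
The right-hand side is the support function of the compact set $\mathcal D$.
\end{proof}

A \emph{mixed fire} is given by an ignition point $x_0$ and probability measures $\nu_1,\dots,\nu_T$, which we call \emph{mixed winds}. Its \emph{burned set} in period $t$ is $x_0+K(\nu_1+\dots+\nu_t)$, and an element can be outaged exactly when this set meets its geometry. The fire is \emph{real} if every $\nu_t$ is a point mass. By Proposition~\ref{prop:hull}, replacing $\mathcal D$ by the joint hull in each period amounts to allowing mixed fires.

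Assumption~\ref{assump} omits the calm $w=0$, at which the formula for $\mathcal S(w)$ jumps from a half-disc to a disc of radius $V$. If $C\varepsilon^B\ge1$, as in the calibration of Brun et al., then $K$ contains the triangle with vertices $\pm\mathrm iV$ and $2V$, so $\per K>2\pi V$. That disc then lies in $K(\nu)$ for uniform $\nu$, and admitting it does not change the joint hull.

\begin{theorem}
\label{thm:main}
There are absolute constants $c_0$ and $\kappa$ such that, for every $T$ and all mixed winds $\nu_1,\dots,\nu_T$, the following hold:
\begin{enumerate}[label=\alph*.]
\item There are directions $\theta_1,\dots,\theta_T$ with
\[
d_{\mathrm H}\Big(\sum_{s\le t}K(\nu_s),\ \sum_{s\le t}\rot{\theta_s}K\Big)\le c_0\Rb\qquad\forall t\in[T];
\]
\item There is a real fire with the same ignition point whose burned set in period $t+\kappa$ contains the burned set of the mixed fire in period $t$, for all $t\in[T]$.
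\end{enumerate}
\end{theorem}

The real fire in Theorem~\ref{thm:main} does not depend on the elements. It reproduces any outage sequence of the mixed fire, in the same order and with the same spacing. For example, suppose that each set of outaged elements causes a load shed in $[0,\overline c]$ that is the same in every period. Then the joint hull overestimates the maximum total load shed by at most $\kappa\overline c$, over any horizon.

\section{Rounding Mixed Winds}
\label{sec:round}

This section proves Theorem~\ref{thm:main}. We repeatedly halve the interval that supports each mixed wind, by exchanging mass between periods. There are about $\log_2T$ halvings, and if the exchanges are oriented arbitrarily, we can bound the error of each halving only by a constant. Section~\ref{subsec:balance} gives a lemma for choosing the orientations, and Section~\ref{subsec:exchange} uses it to make the errors decrease geometrically. Sections~\ref{subsec:sequential} and~\ref{subsec:five} return to wildfires.

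\subsection{Balancing Weighted Intervals}
\label{subsec:balance}

\begin{lemma}
\label{lem:balance}
Let $g$ be a positive integer. Consider a finite family of intervals of periods, such that each period lies in at most $g^2$ of them. Suppose that each interval $I$ has two values $a_I\in[-1,0]$ and $b_I\in[0,1]$. Then there are choices $c_I\in\{a_I,b_I\}$ with $|\sum_{I\ni t}c_I|\le3.5g$ for every period $t$.
\end{lemma}

\begin{proof}
Choose $x_I\in[0,1]$ with $a_I+x_I(b_I-a_I)=0$. Assign $I$ to the class $j\in\{0,\dots,2g\}$ nearest to $g(b_I-a_I)$. The period--interval incidence matrix $A$ of one class has consecutive ones in each column, so it is totally unimodular \citep[Ch.~19]{schrijver1986}. The polytope $\{0\le\chi\le1:\lfloor Ax\rfloor\le A\chi\le\lceil Ax\rceil\}$ contains $x$, and hence contains a binary vector $\chi$. Take such a vector for each class, and set
\[
c_I:=a_I+\chi_I(b_I-a_I)=(b_I-a_I)(\chi_I-x_I).
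\]
In class $j$, the factor $b_I-a_I$ is within $1/(2g)$ of $j/g$. Therefore,
\[
\Big|\sum_{I\ni t}c_I\Big|\le\sum_{j=0}^{2g}\frac jg+\frac{g^2}{2g}=2.5g+1\le3.5g.\qedhere
\]
\end{proof}

\subsection{Exchanging Mass Between Periods}
\label{subsec:exchange}

We first round measures that are made of equal \emph{tokens} on a grid.

\begin{proposition}
\label{prop:exchange}
Let $n=2^L$. Suppose that each of $\hat\nu_1,\dots,\hat\nu_T$ consists of $n$ tokens of mass $1/n$, placed with repetition on $\{0,1/n,\dots,(n-1)/n\}$. Then there are $u_1,\dots,u_T\in[0,1)$ such that $E_t:=\sum_{s\le t}(\hat\nu_s-\delta_{u_s})$ satisfies
\begin{equation}
\label{eq:twoBounds}
\Big|\int(u-a)_+\dd E_t(u)\Big|\le13\quad\text{and}\quad\big|E_t\big((a,1)\big)\big|\le L\qquad\forall t\in[T],\ a\in[0,1).
\end{equation}
\end{proposition}

\begin{proof}
By repeating the whole sequence $n$ times, we may assume that the total number of tokens at each grid point is a multiple of $n$. We will only exchange tokens between periods, which preserves these totals.

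\emph{Levels and rounds.} At level $\ell=0,\dots,L-1$, the \emph{cells} are the $2^\ell$ half-open dyadic intervals of length $2^{-\ell}$. At the start of the level, the tokens of each period lie in a single cell. Let $q_t$ be the number of tokens of period $t$ in the right half of its cell. The level has rounds $b=0,\dots,L-1$, and at the start of round $b$ every $q_t$ is a multiple of $2^b$.

Call period $t$ \emph{odd} if $q_t/2^b$ is odd. In that case $(n-q_t)/2^b$ is also odd, so the period holds at least $2^b$ tokens in each half of its cell. The sum of $q_t$ over the periods of one cell is a multiple of $n$, so each cell has an even number of odd periods. In each cell, pair the first odd period with the second, the third with the fourth, and so on.

For each pair $s<s'$, fix two possible exchanges. In one, period $s$ trades $2^b$ of its left tokens for $2^b$ right tokens of period $s'$. In the other, it trades $2^b$ of its right tokens for $2^b$ left tokens of period $s'$. We perform one exchange for each pair. Whichever is chosen, every $q_t$ becomes a multiple of $2^{b+1}$. After the last round, $q_t\in\{0,n\}$, as the next level requires. After the last level, all tokens of period $t$ lie at one grid point, which we take as $u_t$.

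\emph{The error of one round.} Let $\beta:=2^b/n$. An exchange between $s<s'$ changes the sum of the first $t$ measures only if $t\in[s,s')$. The change is then a difference $\xi$ of two measures of mass $\beta$ in the same cell. It satisfies
\begin{equation}
\label{eq:oneCell}
\Big|\int(u-a)_+\dd\xi\Big|\le\beta2^{-\ell}.
\end{equation}
This integral vanishes if the cell lies to the left of $a$, and it equals the first moment $\int u\dd\xi$ if the cell lies to the right. The two possible exchanges have first moments in $[0,\beta2^{-\ell}]$ and $[-\beta2^{-\ell},0]$, respectively. Moreover, the intervals $[s,s')$ that belong to one cell are disjoint.

Let $g:=\lceil2^{\ell/3}\rceil$, and split the cells into at most $g$ groups of at most $g^2$ consecutive cells. In each group, choose the exchanges by Lemma~\ref{lem:balance}, applied to the intervals $[s,s')$ and the first moments divided by $\beta2^{-\ell}$.

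Now fix $t$ and $a$, and consider the change in the integral of $(u-a)_+$ against the first $t$ measures. Groups to the left of $a$ contribute nothing. Each group to the right contributes at most $3.5g\beta2^{-\ell}$ in absolute value. The group containing $a$ contributes at most $g^2\beta2^{-\ell}$, by~\eqref{eq:oneCell}. The change is thus at most $4.5g^2\beta2^{-\ell}$. It is also at most $\beta$, by applying~\eqref{eq:oneCell} to every cell.

\emph{The total error.} The values of $\beta$ in one level sum to less than $1$. For $\ell\ge9$ we have $g\le\frac98\,2^{\ell/3}$. Hence
\[
\Big|\int(u-a)_+\dd E_t\Big|\le\sum_{\ell\ge0}\min\big\{1,\ 4.5\lceil2^{\ell/3}\rceil^22^{-\ell}\big\}\le9+6\sum_{\ell\ge9}2^{-\ell/3}<13.
\]
Finally, $\xi((a,1))$ vanishes unless the cell contains $a$, and is then at most $\beta$ in absolute value. Each level therefore contributes less than $1$ to $|E_t((a,1))|$.
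\end{proof}

\begin{theorem}
\label{thm:round}
For any probability measures $\nu_1,\dots,\nu_T$ on $[0,1)$, there are points $u_1,\dots,u_T\in[0,1)$ such that
\[
\Big|\sum_{s\le t}\Big(\int f\dd\nu_s-f(u_s)\Big)\Big|\le15\big(\|f'\|_\infty+\Var f'\big)
\]
for every $t\in[T]$ and every Lipschitz function $f$ whose derivative has bounded variation.
\end{theorem}

\begin{proof}
Let $L:=\lceil\log_2T\rceil$ and $n:=2^L$. Form $\hat\nu_t$ by placing tokens at the quantiles of $\nu_t$ of orders $(j-\frac12)/n$, for $j\in[n]$, and then rounding their positions down to the grid. The quantile function is monotone with values in $[0,1)$, so each of these two steps moves mass an average distance of at most $1/n$. Thus
\begin{equation}
\label{eq:tokens}
\Big|\int f\dd\nu_t-\int f\dd\hat\nu_t\Big|\le\frac{2\|f'\|_\infty}{T}.
\end{equation}
Take the points of Proposition~\ref{prop:exchange}, and write
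\[
f(u)=f(0)+f'(0+)\,u+\int_{(0,1)}(u-a)_+\dd f'(a).
\]
As $E_t$ has total mass zero, the first bound in~\eqref{eq:twoBounds} gives $|\int f\dd E_t|\le13(\|f'\|_\infty+\Var f')$. Adding the errors~\eqref{eq:tokens} completes the proof.
\end{proof}

Theorem~\ref{thm:round} covers all convex $1$-Lipschitz functions at once. It is false for the class of all $1$-Lipschitz functions, even when every $\nu_t$ is uniform \citep[Thm.~3]{graham2020}. Given the quantiles, the points are computed in time polynomial in $T$, since each round solves only totally unimodular linear programs.

\subsection{Sequential Outages}
\label{subsec:sequential}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Identify the circle with $[0,1)$ through $\theta=2\pi u$, and take the points of Theorem~\ref{thm:round}. For each $\varphi$, the function $f(u)=h(\varphi-2\pi u)$ has $\|f'\|_\infty\le2\pi\Rb$ and $\Var f'\le8\pi^2\Rb$, by Lemma~\ref{lem:h}a. The support functions of the two sums in part (a) therefore differ by at most $15(2\pi+8\pi^2)\Rb$, and we may take $c_0=1300$.

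The set $K$ contains the segment from $0$ to $\Rb$. The sum of its rotations by the four multiples of $\pi/2$ thus contains the square $[-\Rb,\Rb]^2$. Blow the wind in each of these four directions for $c_0$ periods, and then in the directions $\theta_1,\dots,\theta_T$. The first $4c_0$ periods add a disc of radius $c_0\Rb$ to every later burned set. Part (b) follows with $\kappa=4c_0$.
\end{proof}

\subsection{Minimum Time-to-Outage}
\label{subsec:five}

The constant $\kappa$ is large, and we have not tried to optimize it. For contingency screening only the last outage matters, and a direct argument gives a small constant. It rests on the identity
\begin{equation}
\label{eq:split}
\rot{\psi}=\frac{\sin(\theta+\alpha-\psi)}{\sin\alpha}\,\rot{\theta}+\frac{\sin(\psi-\theta)}{\sin\alpha}\,\rot{(\theta+\alpha)},\qquad0<\alpha<\pi,\quad\psi\in[\theta,\theta+\alpha].
\end{equation}
Both coefficients are nonnegative. Multiplying by the points of $K$ shows that $\rot{\psi}K$ is contained in the same combination of $\rot{\theta}K$ and $\rot{(\theta+\alpha)}K$.

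\begin{proposition}
\label{prop:five}
Let $t^*$ and $\overline t$ be the minimum time-to-outage of $\mathcal E$ over real and over mixed fires, respectively. Then $\overline t\le t^*\le\overline t+5$.
\end{proposition}

\begin{proof}
The first inequality is clear. For the second, we cover $K(\nu)$ by a sum of at most $\overline t+5$ rotations of $K$, for any measure $\nu$ of mass $\overline t$. We maintain an angle $\theta$, initially $0$, and a residual measure $\nu$ on $[\theta,2\pi]$. While the residual is nonzero, we output the direction $\theta$ and update the residual as below. The original set always lies in the sum of the output rotations and the set $K(\nu)$ of the residual. The \emph{waste} of a step is $1$ minus the decrease in residual mass.

If $\nu(\{\theta\})\ge1$, remove unit mass at $\theta$, with no waste. Otherwise, if $\theta=2\pi$, remove the remaining mass and stop, with waste less than $1$.

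In the remaining case, let $a(\alpha)$ and $b(\alpha)$ be the integrals against $\nu$ of the two coefficients in~\eqref{eq:split} over $[\theta,\theta+\alpha]$. The function $a$ is continuous, and $a(0+)=\nu(\{\theta\})<1$. Increase $\alpha$ until $a=1$, or $\alpha=\pi/2$, or $\theta+\alpha=2\pi$. Replace the part of $\nu$ on $[\theta,\theta+\alpha]$ by $b\,\delta_{\theta+\alpha}$, and advance $\theta$ to $\theta+\alpha$. The containment is preserved, by~\eqref{eq:split} and $a\le1$. Taking the inner product of~\eqref{eq:split} with $\rot{(\theta+\alpha)}$ shows that the replaced part has mass at least $a\cos\alpha+b$. The waste is thus at most $1-a\cos\alpha$. If $a=1$ or $\alpha=\pi/2$, this equals $1-\cos\alpha\le2\alpha/\pi$. Otherwise it is at most $1$ and the angle has reached $2\pi$, which happens only once.

The increments $\alpha$ sum to at most $2\pi$, so the total waste is always less than $4+1+1$. The procedure therefore stops after fewer than $\overline t+6$ outputs.
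\end{proof}

\section{Explicit Conic Relaxations}
\label{sec:conic}

The joint hull couples the elements through a probability measure, whereas a formulation for a solver couples them through finitely many variables. This section determines how many are needed.

A \emph{relaxation with $m$ shared variables} consists of a convex set $\mathcal Z\subseteq\mathbb R^m\times\mathbb R^2$ and a map $y(\cdot)$ with $\{y(\theta)\}\times\rot{\theta}K\subseteq\mathcal Z$ for all $\theta$. It replaces the spread constraints of period $t$ by
\[
(y_t,d_{et})\in\mathcal Z\qquad\forall e\in\mathcal E.
\]
Variables that belong to a single element are projected out, and their number is unrestricted. The ball spread set of \citet{brun2026} shares the wind vector, so $m=2$. Their inner product spread set also shares the squared components of the wind, so $m=4$.

For $N\ge3$, let $\sigma:=\sec(\pi/N)$. We define the \emph{$N$-direction relaxation} by
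\begin{equation}
\label{eq:Ndir}
\lambda_t\in\mathbb R^N_{\ge0},\quad\sum_{j\in[N]}\lambda_{jt}=1,\quad d_{et}=\sigma\sum_{j\in[N]}\rot{2\pi j/N}d_{ejt},\quad d_{ejt}\in\lambda_{jt}K.
\end{equation}
Only $\lambda_t$ is shared. The last constraint is the homogenization of $K$, so it is power cone representable, and no integer variables are introduced.

\begin{theorem}
\label{thm:shared}
The following hold:
\begin{enumerate}[label=\alph*.]
\item The system~\eqref{eq:Ndir} is a relaxation with $N$ shared variables. For each of its solutions, there is one real fire that, for all $t$, reaches by period $\lceil\sigma t\rceil+\kappa$ every element that the solution reaches by period $t$. If the solution reaches all elements by period $t$, then $t^*\le\lceil\sigma t\rceil+5$.
\item There is a constant $c>0$, depending only on $K$, with the following property. For every relaxation with $m\ge1$ shared variables and every $t\ge1$, there is an instance with $O(m)$ point elements that the relaxation reaches by period $t$, although $t^*\ge(1+c/m^2)\,t$.
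\end{enumerate}
\end{theorem}

\begin{proof}
For $\alpha=2\pi/N$, the coefficients in~\eqref{eq:split} sum to $\cos(\psi-\theta-\alpha/2)/\cos(\alpha/2)\le\sigma$. Normalizing them defines $y(\psi)$, and shows that~\eqref{eq:Ndir} is a relaxation. Given a solution, let $\nu_t$ place mass $\lambda_{jt}$ at $2\pi j/N$, and extend this sequence arbitrarily beyond $T$. The fire points of period $t$ lie in $x_0+K(\sigma\sum_{s\le t}\nu_s)$. The mixed winds $\nu'_j:=\int_{j-1}^j\nu_{\lceil s/\sigma\rceil}\dd s$ satisfy
\[
\sum_{j\le\lceil\sigma t\rceil}\nu'_j\ge\sigma\sum_{s\le t}\nu_s.
\]
Part (a) now follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:five}.

For part (b), we may assume that $m$ exceeds any fixed constant, by adding unused variables and decreasing $c$. Let $N:=m+2$, and apply Radon's theorem to the points $y(2\pi j/N)\in\mathbb R^m$. We obtain probability measures $\nu^+$ and $\nu^-$, on disjoint sets of these $N$ directions, under which $y$ has the same mean $\overline y$. By convexity,
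\[
\{\overline y\}\times P\subseteq\mathcal Z,\qquad P:=\conv\big(K(\nu^+)\cup K(\nu^-)\big).
\]
The support function of $P$ is $\max\{h*\nu^+,h*\nu^-\}$. With $\xi:=\nu^+-\nu^-$, integration gives
\begin{equation}
\label{eq:perP}
\per P=\per K+\tfrac12\|h*\xi\|_{L^1}.
\end{equation}

We bound the last term using third differences. Let $\eta:=2\pi/(3N)$ and $(\nabla f)(\varphi):=f(\varphi+\eta)-f(\varphi)$. Then $\nabla^2h=\tau*h''$ for the tent function $\tau(\varphi):=(\eta-|\varphi+\eta|)_+$, which has integral $\eta^2$. By Lemma~\ref{lem:h}b, $h''=2V\delta_\pi+h''_{\mathrm{ac}}$ with $h''_{\mathrm{ac}}\in L^1$. Hence
\[
\nabla^3h=2V(\nabla\tau)*\delta_\pi+\tau*\nabla h''_{\mathrm{ac}}.
\]
The function $\nabla\tau$ has $L^1$ norm $3\eta^2/2$ and is supported on an arc of length $2\pi/N$, so its translates by the $N$ directions do not overlap. Translation is continuous in $L^1$, so $\|\nabla h''_{\mathrm{ac}}\|_{L^1}\le V$ for large $m$. As $\xi$ has total variation $2$,
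\[
8\|h*\xi\|_{L^1}\ge\|(\nabla^3h)*\xi\|_{L^1}\ge2(3V\eta^2-V\eta^2).
\]
By~\eqref{eq:perP}, $\per P\ge(1+3\gamma)\per K$, where $\gamma=c/m^2\le1/3$ for a suitable $c>0$.

Choose $k=O(m)$ with $k\ge3$ and $\cos(\pi/k)\ge1-\gamma$. Let $z_1,\dots,z_k$ be support points of $P$ in $k$ equally spaced directions, and let $Q$ be their convex hull. The tangent to $P$ turns by at most $2\pi/k$ between consecutive points, so each chord is at least $\cos(\pi/k)$ times as long as its arc. Thus
\[
\per Q\ge(1-\gamma)(1+3\gamma)\per K\ge(1+\gamma)\per K.
\]
Place the elements at $x_0+tz_1,\dots,x_0+tz_k$. The relaxation reaches them in period $t$ by taking $y_s=\overline y$ and $d_{es}=z_e$ for $s\le t$. A real fire that reaches them in period $t^*$, from any ignition point, has a convex burned set of perimeter $t^*\per K$ that contains $x_0+tQ$. Therefore $t^*\ge(1+\gamma)t$.
\end{proof}

Since $\sigma=1+O(N^{-2})$, the two parts of Theorem~\ref{thm:shared} match. Bounded delay over a horizon $T$ requires $\Omega(\sqrt T)$ shared variables, and $O(\sqrt T)$ suffice. In particular, no tightening of the constraints for individual elements can remove the linear error of a relaxation with a fixed number of shared variables. Over a horizon of $24$ periods, the relaxation~\eqref{eq:Ndir} with $N=12$ underestimates the minimum time-to-outage by at most six periods, for any number of elements.

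\section{Following Fire Routes}
\label{sec:routes}

Theorem~\ref{thm:main} allows the real fire to reach each element by a route of its own. If the rate of spread varies with location, the route matters as well. A \emph{route} of a mixed fire is a sequence of displacements $d_t\in K(\nu_t)$. We say that the directions $\theta_1,\dots,\theta_T$ \emph{follow} this route within $\Delta$ if there are $d'_t\in\rot{\theta_t}K$ with $|\sum_{s\le t}(d_s-d'_s)|\le\Delta$ for all $t$.

\subsection{A Logarithmic Upper Bound}

The next theorem also allows a rate of spread multiplier $\mu_t$ in each step of the route. Taking $\mu_t=1$ shows that one real wind sequence follows every route within $O(\Rb\log2T)$.

\begin{theorem}
\label{thm:routeUpper}
For any mixed winds, the directions constructed in Theorem~\ref{thm:main}a have the following property. For every route $(d_t)$ and all $\mu_1,\dots,\mu_T\in[0,1]$, there are $d'_t\in\rot{\theta_t}K$ with
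\[
\max_{t\in[T]}\Big|\sum_{s\le t}\mu_s(d_s-d'_s)\Big|\le6\pi\Rb\big(\lceil\log_2T\rceil+1\big)\Big(1+\sum_{t<T}|\mu_{t+1}-\mu_t|\Big).
\]
\end{theorem}

\begin{proof}
We use $L$, $\hat\nu_t$, and $E_t$ from the proof of Theorem~\ref{thm:round}. By~\eqref{eq:tokens}, $d_{\mathrm H}(K(\nu_t),K(\hat\nu_t))\le4\pi\Rb/T$. At a total cost of $4\pi\Rb$, we may therefore assume that $d_t\in K(\hat\nu_t)$. Define
\[
D_t(p):=\sum_{s\le t}\big(h_{K(\hat\nu_s)}(p)-h_{\rot{\theta_s}K}(p)\big),\qquad\text{so that}\quad D_t(\rot{\varphi})=\int h(\varphi-2\pi u)\dd E_t(u).
\]
Summation by parts and the second bound in~\eqref{eq:twoBounds} give $|\int f\dd E_t|\le L\Var f$ for every $f$. By Lemma~\ref{lem:h}a, the function $D_t(\rot{\varphi})$ is bounded by $2\pi\Rb L$, and its derivative is bounded almost everywhere by $4\pi\Rb L$. As $D_t$ is positively homogeneous, it is $6\pi\Rb L$-Lipschitz on $\mathbb R^2$.

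By the minimax theorem, the smallest possible value of the left-hand side equals
\[
\max_{\sum_t|q_t|\le1}\ \sum_{s\in[T]}\big(\ip{p_s}{d_s}-h_{\rot{\theta_s}K}(p_s)\big),\qquad\text{where }p_s:=\mu_s\sum_{t\ge s}q_t.
\]
With $D_0:=0$ and $p_{T+1}:=0$, the objective is at most
\[
\sum_s(D_s-D_{s-1})(p_s)=\sum_s\big(D_s(p_s)-D_s(p_{s+1})\big)\le6\pi\Rb L\sum_s|p_s-p_{s+1}|.
\]
The last sum is at most $1+\sum_{t<T}|\mu_{t+1}-\mu_t|$.
\end{proof}

\begin{corollary}
\label{cor:lipschitz}
Suppose that the spread set at location $x$ is scaled by $\mu(x)\in[0,1]$, where $\mu$ is $\lambda$-Lipschitz. For any mixed winds, there is one real wind sequence such that every path $x_t=x_{t-1}+\mu(x_{t-1})d_t$ with $d_t\in K(\nu_t)$ stays within $O(\Rb\exp(2\lambda\Rb T)\log2T)$ of a feasible path of the real fire.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:routeUpper} with $\mu_t=\mu(x_{t-1})$. These multipliers have variation at most $\lambda\Rb T$; let $\Delta$ be the resulting bound. The path $x'_t:=x'_{t-1}+\mu(x'_{t-1})d'_t$ with $x'_0=x_0$ is feasible, and
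\[
|x_t-x'_t|\le\Delta+\lambda\Rb\sum_{s<t}|x_s-x'_s|.
\]
By induction, $|x_t-x'_t|\le\Delta(1+\lambda\Rb)^t$.
\end{proof}

If a fixed horizon is divided into $T$ periods, then $\Rb T$ is constant. The error in Corollary~\ref{cor:lipschitz} is then $O(T^{-1}\log T)$, compared with the general rate $O(T^{-1/2})$ of \citet{grammel2003}.

\subsection{A Matching Lower Bound}

The logarithm in Theorem~\ref{thm:routeUpper} cannot be removed. The reason is the flat upwind side of the spread set, which lets a route detect how many past winds lie on either side of a given direction. We use the theorem of \citet{schmidt1972}: there is an absolute constant $c_{\mathrm S}>0$ such that any $u_1,\dots,u_N\in[0,1]$ admit $t\in[N]$ and $a\in[0,1]$ with
\begin{equation}
\label{eq:schmidt}
\big|\#\{s\le t:u_s<a\}-ta\big|\ge c_{\mathrm S}\log N.
\end{equation}

\begin{theorem}
\label{thm:routeLower}
There is a constant $c>0$, depending only on $K$, with the following property. For all sufficiently large $T$, some mixed fire has a finite set of routes that no real wind sequence follows simultaneously within $c\log T$.
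\end{theorem}

\begin{proof}
Constants in this proof may depend on $K$. Let $N:=\lfloor T^{B/12}\rfloor$, $\omega:=N^{-1/B}$, and $\eta:=\omega/N$. In every period, take the uniform measure $\nu$ on $[0,\omega]$. The real wind sequences that follow a given route within $\Delta$ form a closed subset of a compact torus. It therefore suffices to assume that $\theta_1,\dots,\theta_T$ follow \emph{every} route within some $\Delta\le\log T$, and to show that $\Delta=\Omega(\log T)$.

Let $f_t(\varphi):=(h*\nu)(\varphi)-h(\varphi-\theta_t)$. Given angles $\psi_1,\dots,\psi_T$, consider a route in which $d_t$ is a support point of $K(\nu)$ in direction $\psi_t$. Summation by parts gives
\begin{equation}
\label{eq:test}
\sum_tf_t(\psi_t)\le\sum_t\ip{\rot{\psi_t}}{d_t-d'_t}\le\Delta\Big(1+\sum_{t<T}|\psi_{t+1}-\psi_t|\Big).
\end{equation}
In particular, $F:=\sum_tf_t\le\Delta$. The function $F$ has mean zero, is $2T\Rb$-Lipschitz, and is at least $-T\Rb$. If its minimum is $-b$, then its negative part has integral at least $b^2/(4T\Rb)$, while its positive part has integral at most $2\pi\Delta$. Hence
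\begin{equation}
\label{eq:baseline}
F\ge-O\big(\sqrt{T\log T}\big).
\end{equation}

\emph{One block.} Let $\varphi_j:=\pi+j\eta$. Fix a block of $N$ consecutive periods. Let $\Lambda$ be the maximum of
\[
\frac1\eta\Big|\sum_{t\in I}\big(f_t(\varphi_{j+1})-f_t(\varphi_j)\big)\Big|
\]
over $j\in\{-1,\dots,N\}$ and over initial segments $I$ of the block. We claim that $\Lambda\ge c_1\log N$ for a constant $c_1>0$.

Fix $I$, and put $E:=|I|\nu-\sum_{t\in I}\delta_{\theta_t}$, so that $\sum_{t\in I}f_t=h*E$. For $a\in J:=[-\eta,\omega+\eta]$, let $U(a):=E([-\eta,a))$. By Lemma~\ref{lem:h}b, if $\theta\notin J$, then $h'(\pi+a-\theta)$ varies by $O(\omega^B)$ as $a$ ranges over $J$. If $\theta\in J$, it equals $-V+O(\omega^B)$ for $a<\theta$ and $V+O(\omega^B)$ for $a>\theta$. The measure $E$ has total variation at most $2N$, and $N\omega^B=1$. Therefore,
\[
(h*E)'(\pi+a)=\text{constant}+2V\,U(a)+O(1)\qquad\text{for almost every }a\in J.
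\]
It follows that the averages of $U$ over the intervals $[j\eta,(j+1)\eta]\subseteq J$ differ from one another by at most $\Lambda/V+O(1)$.

We also have $U(a')\le U(a)+(a'-a)/\eta$ whenever $a<a'$. For $a\in[0,\omega]$, the value $U(a)$ is thus at most $2$ above the average over the preceding interval, and at most $2$ below the average over the next one. Consequently,
\[
\Big||I|\frac a\omega-\#\{t\in I:\theta_t\in[0,a)\}\Big|=|U(a)-U(0)|\le\frac\Lambda V+O(1)\qquad\forall a\in[0,\omega].
\]
This holds for every initial segment $I$. Set $u_t:=\theta_t/\omega$ if $\theta_t\in[0,\omega)$, and $u_t:=1$ otherwise. The claim follows from~\eqref{eq:schmidt}.

\emph{Many blocks.} There are $\lfloor T/N\rfloor$ disjoint blocks. At least $M\ge\lfloor T/N\rfloor/(2N+4)$ of them attain their maximum with the same index $j$ and the same sign. Thus there are angles $\varphi$ and $\varphi'$ with $|\varphi-\varphi'|=\eta$, and $M$ disjoint segments $I$, each satisfying
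\[
\sum_{t\in I}\big(f_t(\varphi')-f_t(\varphi)\big)\ge c_1\eta\log N.
\]
Take $\psi_t=\varphi'$ on these segments and $\psi_t=\varphi$ elsewhere. Then~\eqref{eq:test} and~\eqref{eq:baseline} give
\[
c_1M\eta\log N-O\big(\sqrt{T\log T}\big)\le\Delta(1+2M\eta).
\]
Since $M\eta=\Omega(TN^{-3-1/B})=\Omega(T^{2/3})$, we conclude that $\Delta\ge(c_1/2-o(1))\log N=\Omega(\log T)$.
\end{proof}

\section{Winds Near a Forecast}
\label{sec:forecast}

In the low flexibility setting of \citet{brun2026}, the wind in period $t$ lies within $\varepsilon$ of a forecast $\overline w_t$. We keep the landscape uniform and the wind nonzero. A point of the joint hull is now generated by a finitely supported distribution $\nu_t$ on the admissible winds, with spread set $\sum_w\nu_t(w)\mathcal S(w)$. For a steady forecast, the error in distance remains bounded.

\begin{corollary}
\label{cor:steady}
Suppose that $\overline w_t=\overline w$ for all $t$, with $|\overline w|\ne\varepsilon$. For each mixed fire, there is a real fire such that, in every period, each point of the mixed burned set lies within a constant distance of the real burned set. The constant depends only on $V$, $C$, $B$, $\varepsilon$, and $\overline w$.
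\end{corollary}

\begin{proof}
Moving each wind outward along its ray enlarges its spread set. We may thus assume that all winds lie on the circle $w(u):=\overline w+\varepsilon\rot{2\pi u}$, which avoids the origin. For a unit vector $p$, let
\[
f(u):=h_{\mathcal S(w(u))}(p)=\max_{|\psi|\le\pi/2}V\big(1+C|w(u)|^B\cos^B\psi\big)\Big\langle p,\ \rot{\psi}\frac{w(u)}{|w(u)|}\Big\rangle.
\]
The functions under the maximum have first and second derivatives in $u$ bounded by a constant $A$. Then $f$ is $A$-Lipschitz and $f(u)+Au^2/2$ is convex, so $\Var f'\le4A$. Now apply Theorem~\ref{thm:round}.
\end{proof}

If the forecast changes, a wind that is admissible in one period may be inadmissible in another, and our exchanges are no longer available. We do not obtain a constant bound for outage sequences in this case. The following weaker bound uses a theorem of \citet[Thm.~1]{kulkarni2024}: for vectors $z_1,\dots,z_T$ of Euclidean norm at most $1$, there are random signs such that every signed partial sum $X$ and every unit vector $p$ satisfy $\|\ip{X}{p}\|_{\psi_2}\le10$. Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

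\begin{proposition}
\label{prop:forecast}
Let the forecasts be arbitrary, and suppose that all admissible spread sets lie in the disc of radius $\Rb$. For each mixed fire and each set of $k$ periods, there is a real fire whose burned sets in those periods are within Hausdorff distance $O(\Rb\sqrt{\log2k})$ of the mixed ones.
\end{proposition}

\begin{proof}
Rescale so that $\Rb=1$. Represent a function on the circle by its real Fourier coefficients, multiplying those of frequency $j$ by $(1+j)^{5/4}$. By the variation bound of Lemma~\ref{lem:h}a, the support function of a spread set has coefficients $O((1+j)^{-2})$, so its vector has $\ell_2$ norm $O(1)$. Conversely, the supremum norm of a function is at most the sum of the absolute entries of its vector, taken with the summable weights $(1+j)^{-5/4}$.

For sufficiently large $L$, replace each $\nu_t$ by $2^L$ equal tokens on its support, with total error at most $1$. We repeatedly discard half of the tokens of every period, doubling the mass of the rest. Suppose that each period has $2n$ tokens. Pair them, and choose signs greedily so that the signed sum of the $n$ differences of their vectors has norm $O(\sqrt n)$. This splits the tokens of period $t$ into two halves, whose mean vectors differ from the current mean by $\pm z_t$, with $\|z_t\|_2=O(n^{-1/2})$.

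Select the halves by the theorem of Kulkarni et al., applied in the span of the $z_t$. By the triangle inequality for $\|\cdot\|_{\psi_2}$, the supremum norm of the change in each partial sum has subgaussian norm $O(n^{-1/2})$. The maximum over the $k$ given periods then has expectation $O(\sqrt{\log(2k)/n})$, and we fix an outcome that meets this bound. Summing over $n=2^{L-1},\dots,2,1$ proves the result.
\end{proof}

An outage sequence involves at most $\min\{|\mathcal E|,T\}$ distinct outage periods after ignition, and the minimum time-to-outage involves only one. For the latter objective, the error in distance is therefore $O(\Rb)$ under any forecast.

\section{Conclusion}
\label{sec:conclusion}

We have measured the cost of convexifying the wind in an adversarial wildfire model. On a uniform landscape with unrestricted wind direction, the joint hull advances outages by a bounded number of periods, and its routes can be followed with an optimal error of order $\log T$. The best relaxation with $m$ shared variables has relative error of order $m^{-2}$, which an explicit conic formulation attains. Over long horizons, the accuracy of a relaxation is thus limited by how much information about the wind the elements share.

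Two cases are not settled here. Under changing forecasts, we do not know whether the factor $\sqrt{\log k}$ in Proposition~\ref{prop:forecast} is necessary. For the piecewise constant landscapes of \citet{brun2026}, Theorem~\ref{thm:routeUpper} follows each route with its region multipliers held fixed. The displaced route may enter a different region, however, so this gives approximate feasibility and not a bound on outage time.

\end{document}
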